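\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\Pow}{\mathrm{Power}}
\DeclareMathOperator{\Var}{Var}

\title{Pooled Denoising for Selecting Reliable CATE Predictions:\\
Finite-Sample FDR Control and Exact Minimax Power}
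\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to select individuals for whom a black-box prediction of the
conditional average treatment effect (CATE) is within a tolerance of the truth,
with control of the false discovery rate (FDR). Lu, Chi and Zhang (2026) state
that Denoised Conformal Alignment achieves this asymptotically when the outcome,
propensity and variance models are all consistent. We show that its FDR can tend
to one even when all three are exact. We then give a procedure, Pooled Denoising
Selection, with a finite-sample FDR bound that does not depend on the number of
candidates. It is asymptotically valid if either the outcome models, or the
propensity and variance models, are consistent. It needs no condition at the
tolerance boundary, and its power tends to one when the nuisance errors vanish
at any known rate. Finally, for randomized experiments and small margins, we
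determine the exact limiting minimax power over all FDR-controlling rules, as a
function of the nuisance errors and the sample size. Our procedure reaches full
power within a factor $1-\alpha$ of the sharp threshold.
\end{abstract}

\section{Introduction}

A treatment-effect model is seldom used on everyone. A clinic or a platform acts
on the predictions it trusts and handles the other cases differently, so the
error rate that matters is the one among accepted predictions. For a conditional
average treatment effect (CATE), this rate cannot be read off a holdout set,
because the true effect is never seen. We ask: \emph{what must be known to
certify that the accepted CATE predictions are accurate, and how many of the
accurate ones can then be accepted?}

When errors are observed on a calibration set, conformal selection
\citep{jin2023} and Conformal Alignment \citep{gui2024} control the false
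discovery rate (FDR) in finite samples. \citet{lu2026} formulated the CATE
version of the problem and proposed Denoised Conformal Alignment (DCA). DCA
subtracts an estimated noise variance from each squared doubly robust residual,
thresholds the result to get a proxy label, and calibrates on these labels.
Their main result, Theorem~4.6, states that $\limsup\FDR\le\alpha$ if all
nuisance estimates are consistent and the error has no atom at the tolerance.
Its proof also requires the expected mislabeling rate to be $o(1/m)$, where $m$
is the number of candidates.

The mislabeling rate, however, need not vanish at all. Subtracting a variance
corrects the mean of a squared residual but leaves its randomness in place. We
show that the theorem is false as stated, so a stronger guarantee requires a
different procedure.

We keep the variance subtraction of \citet{lu2026} and average the denoised
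residuals before applying any threshold. The average estimates the mean squared
error of a pilot CATE estimate. That one number limits how many apparently
reliable candidates can in fact be unreliable. We call the resulting method
\emph{Pooled Denoising Selection} (PDS).

We make three contributions.

\noindent(i) \emph{Validity.} We disprove the DCA guarantee
(Proposition~\ref{prop:fail}) and prove a doubly robust, finite-sample FDR bound
for PDS (Theorem~\ref{thm:finite}). It yields the conclusion sought by
\citet{lu2026} uniformly in $m$ and under strictly weaker assumptions
(Theorem~\ref{thm:asym}).

\noindent(ii) \emph{Full power.} The power of PDS tends to one given any
convergence rate for the nuisances (Theorem~\ref{thm:power}). Without a rate, no
valid procedure has this property for every distribution
(Proposition~\ref{prop:baire}).

\noindent(iii) \emph{Optimality.} We compute the limiting minimax power over all
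rules with finite-sample FDR control, including constants
(Theorem~\ref{thm:minimax}), and compare PDS with it
(Proposition~\ref{prop:near}).

\section{Preliminaries and Problem Formulation}

A unit has Euclidean covariates $X$, a treatment $T\in\{0,1\}$ and potential
outcomes $Y(0),Y(1)$ with finite variances. We observe $(X,T,Y)\sim P$, where
$Y=Y(T)$. Write $e(x)=\PP(T=1\mid X=x)$, $\mu_t(x)=\E[Y(t)\mid X=x]$ and
$\tau=\mu_1-\mu_0$. Norms $\|\cdot\|_q$ are those of $L^q(P_X)$.

\begin{assumption}[Identification]\label{as:id}
$(Y(0),Y(1))\perp T\mid X$, and $\eta\le e\le1-\eta$ for some $\eta\in(0,1/2]$.
\end{assumption}

A training sample, generating a $\sigma$-field $\cF$, supplies the black-box
predictor $\hat\tau$ and nuisance estimates $\hat\mu_0,\hat\mu_1,\hat e,\hat V$.
We take these to be square integrable, with $\hat e$ clipped to $[\eta,1-\eta]$.
The function $\hat V$ estimates $V(x)=\Var(\phi\mid X=x,\cF)$, where
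\[
\phi=\hat\mu_1(X)-\hat\mu_0(X)+\frac{T(Y-\hat\mu_1(X))}{\hat e(X)}
-\frac{(1-T)(Y-\hat\mu_0(X))}{1-\hat e(X)}
\]
is the doubly robust pseudo-outcome \citep{robins1994}.

\begin{assumption}[Sample splitting]\label{as:split}
The calibration units $(X_i,T_i,Y_i)_{i\le n}$ are i.i.d.\ from $P$, and the
candidates $(X_{n+j})_{j\le m}$ are i.i.d.\ from $P_X$. The two samples and
$\cF$ are independent.
\end{assumption}

\paragraph{Problem formulation.}
Fix a tolerance $c>0$ and let $A(x)=|\hat\tau(x)-\tau(x)|$. The unreliable
candidates are $\cH_0=\{j:A(X_{n+j})\ge c\}$, and the reliable ones are
$\cH_1=[m]\setminus\cH_0$.

\begin{definition}[FDR and power]
For a selected set $\cS\subseteq[m]$,
\[
\FDP(\cS)=\frac{|\cS\cap\cH_0|}{|\cS|\vee1},\qquad \FDR=\E[\FDP(\cS)],\qquad
\Pow=\E\left[\frac{|\cS\cap\cH_1|}{|\cH_1|\vee1}\right].
\]
\end{definition}

\paragraph{Objective.}
Given $\alpha\in(0,1)$, we seek the largest power compatible with
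$\FDR\le\alpha$, over all selection rules.

\section{Methodology: Pooled Denoising Selection (PDS)}

\subsection{Why Thresholded Proxies Lose Validity}

For a coefficient $\rho\in[0,1]$ and a learned score $g$, DCA applies the
Benjamini--Hochberg (BH) procedure \citep{bh1995} to
\[
p_j=\frac{1+\sum_{i\le n}\one\{\check A_i\ge c,\ g(X_i)\le g(X_{n+j})\}}{n+1},
\qquad
\check A_i=\big((\hat\tau(X_i)-\phi_i)^2-\rho\hat V(X_i)\big)_+^{1/2}.
\]
Theorem~4.6 of \citet{lu2026} assumes identification, sample splitting,
$L^2$-consistency of $\hat\mu_0,\hat\mu_1,\hat e,\hat V$, and $\PP(A=c)=0$. That
paper treats $\hat\tau$ as fixed in its formulation and sets
$\hat\tau=\hat\mu_1-\hat\mu_0$ in its algorithm. The theorem fails on both
readings.

\begin{proposition}[Failure of DCA]\label{prop:fail}
Let $m=n\to\infty$. In each of the following cases there is a randomized
experiment with bounded outcomes that satisfies all these assumptions and in
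which DCA has $\FDR\to1$.
\begin{enumerate}
\item[(a)] $\hat\tau$ is fixed, all nuisance estimates are exact, and
$\rho\in[0,1]$ and $g$ are arbitrary.
\item[(b)] $\hat\tau=\hat\mu_1-\hat\mu_0$, $\rho\in(0,1]$ is given, and $g$ is a
positive multiple of $\E[\check A\mid X]$.
\end{enumerate}
\end{proposition}

The faulty step is the assertion, in the proof of their Lemma~B.6, that nuisance
consistency gives $\check A_i\to A(X_i)$ in probability. The variable
$\check A_i$ contains the noise of the single outcome $Y_i$, however large the
training sample is.

\subsection{Stage 1: Pooled Denoising}

Define the \emph{pilot} $\tilde\tau$, its error $\Delta$, and the estimated
margin $d$ by
\[
\tilde\tau=\hat\mu_1-\hat\mu_0,\qquad \Delta=\tau-\tilde\tau,\qquad
d=(c-|\hat\tau-\tilde\tau|)_+ .
\]
The pilot may equal $\hat\tau$. By the triangle inequality,
\begin{equation}\label{eq:key}
A(x)\ge c\quad\Longrightarrow\quad \Delta(x)^2\ge d(x)^2 .
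\end{equation}
Each false discovery therefore uses up a known amount of the pilot's squared
error. Choose a bounded weight function $w\ge0$ from the training data; the
default is a constant $\lambda$. We estimate $B=\int w\Delta^2\,dP_X$ by
\begin{equation}\label{eq:Bhat}
\hat B=\frac1n\sum_{i=1}^nW_i,\qquad
W_i=w(X_i)\{R_i^2-\hat V(X_i)\},\qquad R_i=\phi_i-\tilde\tau(X_i).
\end{equation}
The terms $W_i$ may be negative and are not truncated.

\subsection{Stage 2: Selection within the Remaining Budget}

Give candidate $j$ the evidence $E_j=w(X_{n+j})d(X_{n+j})^2$. For a nonempty set
$S$, define its shortfall
\[
L(S)=\sum_{j\in S}\Big(\frac1{|S|}-\frac{E_j}{m}\Big)_+ .
\]
A false discovery adds $1/|S|$ to the FDP. By \eqref{eq:key}, an amount $E_j/m$
of this can be charged to the pilot's error, and $L(S)$ pays for the rest. Among
sets of a given size, $L$ is minimized by taking the largest $E_j$.

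\begin{algorithm}[ht]
\caption{PDS with working level $a\in(0,\alpha]$ and weight $w$}
\begin{algorithmic}[1]
\STATE Compute $\hat B$ from the calibration sample by \eqref{eq:Bhat}, and let
$\hat B_+=\max(\hat B,0)$.
\STATE Sort the candidates by decreasing $E_j$, breaking ties by index. Let
$S_k$ be the first $k$.
\STATE Return $\cS=S_k$ for the largest $k\in[m]$ with $L(S_k)+\hat B_+\le a$.
If there is none, return $\emptyset$.
\end{algorithmic}
\end{algorithm}

\subsection{Extension: Covariate Shift and Dependent Candidates}
\label{sec:shift}

Suppose each candidate has marginal law $Q$, with a known bounded density ratio
$dQ/dP_X$ and the same $\tau$. Multiply $W_i$ by $(dQ/dP_X)(X_i)$.
Theorem~\ref{thm:finite} below then holds with $B$ and $\Omega$ integrated
against $Q$. It also allows arbitrary dependence among the candidates, provided
they are jointly independent of the training and calibration data.

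\section{Theoretical Analysis}\label{sec:theory}

The analysis has four parts: (i) a finite-sample FDR bound; (ii) asymptotic
control under either of two nuisance conditions; (iii) full power; and (iv) the
exact limit on the power of any valid rule. Assumptions~\ref{as:id}
and~\ref{as:split} are in force throughout, and proofs are in
Appendix~\ref{app:proofs}. The next assumption is used only where it is cited.

\begin{assumption}[Moments]\label{as:mom}
$\E Y^4<\infty$ and $\|\hat\mu_0\|_4+\|\hat\mu_1\|_4+\|\hat V\|_2=O_p(1)$.
\end{assumption}

\subsection{Finite-sample FDR Control}

The conditional bias of the pseudo-outcome is
\begin{equation}\label{eq:bias}
b=\E[\phi\mid X,\cF]-\tau
=(e-\hat e)\Big(\frac{\mu_1-\hat\mu_1}{\hat e}
+\frac{\mu_0-\hat\mu_0}{1-\hat e}\Big).
\end{equation}
Put $\Omega=\int w\,(\hat V-V-2\Delta b-b^2)\,dP_X$.

\begin{theorem}[Doubly robust FDR bound]\label{thm:finite}
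For all $n,m\ge1$ and all fitted functions, PDS satisfies
\[
\E[\FDP(\cS)\mid\cF]\ \le\
a+\min\Big\{B,\ \ \Omega_++\frac{\Var(W_1\mid\cF)}{4an}\Big\}.
\]
\end{theorem}

The bound does not involve $m$ or the distribution of $A$ near $c$. The first
remainder is quadratic in the pilot's error. In the second, calibration noise
costs $O(1/n)$, and underestimating $V$ costs nothing.

\begin{corollary}[Exact control]\label{cor:exact}
We have $\E[\FDP(\cS)\mid\cF]\le\alpha$ for every $m$ in each of the following
cases.
\begin{enumerate}
\item[(a)] $\|\Delta\|_2\le\varepsilon_\tau$ and
$a+\|w\|_\infty\varepsilon_\tau^2\le\alpha$.
\item[(b)] $\hat e=e$, $|R|\le1$, $0\le\hat V\le1$,
$\|(\hat V-V)_+\|_2\le\varepsilon_V$, and
$a+\|w\|_2\,\varepsilon_V+\|w\|_2^2/(4an)\le\alpha$.
\end{enumerate}
\end{corollary}

In a randomized trial with bounded outcomes, any lower bound on the noise
variance thus gives exact FDR control, even if the bounded outcome models are
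badly wrong.

\subsection{Asymptotic FDR Control}

Fix $P$, and let the training sample grow with $n$.

\begin{theorem}[Asymptotic FDR control, uniformly in $m$]\label{thm:asym}
Run PDS with $a=\alpha$ and $w\le\lambda_n$. Suppose that either
\begin{enumerate}
\item[(a)] $\lambda_n\|\tilde\tau-\tau\|_2^2=o_p(1)$, or
\item[(b)] Assumption~\ref{as:mom} holds and
$\lambda_n\{\|(\hat V-V)_+\|_1+\|\hat e-e\|_2+n^{-1/2}\}=o_p(1)$.
\end{enumerate}
Then $\limsup_{n\to\infty}\sup_{m\ge1}\FDR\le\alpha$. The predictor $\hat\tau$
may vary with $n$.
\end{theorem}

For constant $\lambda_n$, condition (a) follows from consistency of $\hat\mu_0$
and $\hat\mu_1$ alone. Relative to the statement of \citet{lu2026}, we drop the
consistency of $\hat e$ and $\hat V$ and the condition $\PP(A=c)=0$. We also
drop the restriction on $m$ in their proof. Condition (b) keeps the guarantee
when the outcome models are inconsistent.

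\subsection{Asymptotic Power}

For a fixed $\hat\tau$ with $\pi_1=\PP(A<c)>0$, define
\[
\Psi(\lambda)=\E\big[\big(1-\lambda\pi_1(c-A)^2\big)_+\ \big|\ A<c\big].
\]
This function is continuous and decreases to $\Psi(\infty)=0$.

\begin{theorem}[Full power]\label{thm:power}
Let $\hat\tau$ be fixed with $\pi_1>0$, and let Assumption~\ref{as:mom} hold.
Run PDS with $a=\alpha$ and $w\equiv\lambda_n\to\lambda\in(0,\infty]$, where
$\Psi(\lambda)<\alpha$. If
\[
\lambda_n\big\{\|\hat\mu_0-\mu_0\|_2^2+\|\hat\mu_1-\mu_1\|_2^2
+\|\hat V-V\|_1+n^{-1/2}\big\}=o_p(1),
\]
then $\limsup\FDR\le\alpha$ and $\Pow\to1$ as $n,m\to\infty$.
\end{theorem}

For example, $\lambda_n=\log n$ works whenever the nuisance errors are
polynomially small in $n$. Under consistency alone, every constant $\lambda$ is
valid and every sufficiently large one gives full power, but how large depends
on $P$. No procedure avoids this dependence.

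\begin{proposition}[Consistency alone does not give full power]\label{prop:baire}
There are a fixed $\hat\tau$ and a class $\mathcal P$ of randomized experiments
with bounded outcomes and $\PP(A=c)=0$ with the following properties. One
sequence of nuisance estimators is $L^2$-consistent at every $P\in\mathcal P$.
Yet if a sequence of selection rules has $\limsup\FDR\le\alpha$ at every
$P\in\mathcal P$, then for each $\beta>\alpha$ it has $\limsup\Pow\le\beta$ at
some $P\in\mathcal P$ with $\pi_1>0$.
\end{proposition}

\subsection{The Exact Signal-to-noise Barrier}

We now compare all selection rules. An \emph{instance} is a law $P$ together with
deterministic functions $\hat\tau,\hat\mu_0,\hat\mu_1,\hat e,\hat V$. A
\emph{rule} sees these functions, the calibration sample and the candidates. It
may randomize, and it may depend on the parameters below.

We require validity on the class $\cM$ of instances with
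\[
\hat e=e,\qquad |R|\le1,\qquad 0\le\hat V\le1,\qquad
\|\Delta\|_2\le\varepsilon_\tau,\qquad\|\hat V-V\|_2\le\varepsilon_V .
\]
We measure power on the subclass $\cQ\subseteq\cM$ where
\[
\PP(A<c)=\PP(A\le c-\delta)\ge\pi,\qquad \|\Delta\|_2^2\le\zeta\pi\delta^2 .
\]
In $\cQ$, at least a fraction $\pi$ of units are reliable, each with margin
$\delta$. For small $\zeta$ the pilot locates them, but the rule is not told
this and must certify it. The minimax power is
\[
\beta_n^*=\sup\Big\{\inf_{\cQ}\Pow:\ \text{rules with }
\sup_{\cM}\FDR\le\alpha\Big\}.
\]
Keep $c$ and $\alpha$ fixed. Let the other parameters depend on $n$, with
$\delta\to0$, $\zeta\to0$, $n\pi\delta^2\to\infty$, $m\pi\to\infty$, and
\begin{equation}\label{eq:limits}
\frac{\varepsilon_\tau^2}{\pi\delta^2}\to\theta_\tau,\qquad
\frac{2\varepsilon_V}{\sqrt\pi\,\delta^2}\to\theta_V,\qquad
2\sqrt{n\pi}\,\delta^2\to\nu,\qquad \theta_\tau,\theta_V,\nu\in[0,\infty].
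\end{equation}
Let $\Phi$ be the standard normal distribution function. Put
$\alpha_z=\min\{1,\alpha(1+1/z)\}$, with $\alpha_0=1$.

\begin{theorem}[Exact minimax power]\label{thm:minimax}
In this regime,
\[
\beta_n^*\ \longrightarrow\ \beta^*=\inf_{0<z<\theta_\tau}
\Phi\Big(\Phi^{-1}(\alpha_z)+\nu\,(z-\theta_V)_+\Big),
\]
where $0\cdot\infty=0$ and an empty infimum equals $1$.
\end{theorem}

The variable $z$ has a direct meaning. Fine-scale variation of $\tau$ with
variance $z\delta^2$ can make a fraction $z/(1+z)$ of the apparently reliable
units unreliable. A valid rule may then select with probability at most
$\alpha_z$. The bound on the pilot's error excludes $z>\theta_\tau$. Uncertainty
about $V$ lets an amount $\theta_V$ pass for outcome noise, and the remainder is
detected with signal-to-noise ratio $\nu(z-\theta_V)_+$.

Three consequences can be read off the formula.
\begin{itemize}
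\item \emph{Trivial power.} $\beta^*=\alpha$, the power of selecting everyone
with probability $\alpha$, if and only if $\theta_\tau=\infty$ and either
$\theta_V=\infty$ or $\nu=0$. Equivalently,
\[
\pi\delta^2\ \ll\
\min\big\{\varepsilon_\tau^2,\ \sqrt\pi\,(\varepsilon_V+n^{-1/2})\big\}.
\]
So some accuracy of the pilot or of the variance model is necessary.
\item \emph{Large calibration samples.} If $\nu=\infty$, then
$\beta^*=\min\{1,\ \alpha+\alpha/(\theta_\tau\wedge\theta_V)\}$.
\item \emph{Full power.} $\beta^*=1$ if and only if
$\theta_\tau\le\alpha/(1-\alpha)$, or $\nu=\infty$ and
$\theta_V\le\alpha/(1-\alpha)$.
\end{itemize}
The rule attaining $\beta^*$ is randomized. PDS is deterministic and comes
within a factor $1-\alpha$ of both thresholds for full power.

\begin{proposition}[Near-optimality of PDS]\label{prop:near}
In the same regime, suppose that $\theta_\tau<\alpha$, or that $\nu=\infty$ and
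$\theta_V<\alpha$. Then PDS, tuned as in Appendix~\ref{app:near}, has
$\sup_\cM\FDR\le\alpha$ for all large $n$, and $\inf_\cQ\Pow\to1$.
\end{proposition}

\section{Discussion and Limitations}

Variance subtraction does not recover the reliability label of a single unit. It
does recover an average squared error, and this suffices for FDR control.
Theorem~\ref{thm:minimax} says exactly how much a variance model adds to what
the outcome models already certify.

Exact finite-sample control needs a known bound on the error of $\tilde\tau$ or
on the overestimation by $\hat V$. Without one, Theorem~\ref{thm:finite} still
holds, but its remainder is unknown. The minimax formula assumes known
propensities, bounded residuals and small margins. It imposes no smoothness on
$\tau$, and a smoothness assumption could allow more power. The paper is
theoretical, and we have not studied the choice of $w$ empirically.

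\appendix

\section{Related Work}

\textbf{Selection with imperfect labels.}
The problem, and the subtraction of $\hat V$ from squared doubly robust
residuals, are due to \citet{lu2026}. \citet{yu2026} show that noisy responses
can break conformal selection. They restore asymptotic control by weighting with
the ratio of clean to noisy label probabilities, which here would involve the
unknown $\one\{A\ge c\}$ itself. \citet{leclerc2026} bound the FDR in terms of
the range of the label-flip probabilities. \citet{bai2026} obtain finite-sample
control for bounded risks that are observed on the calibration set.

\textbf{E-values.}
By \eqref{eq:key}, the ratios $E_j/B$ are risk-adjusted e-values in the sense of
\citet{bai2026}, and are akin to compound e-values \citep{iwr2024}. Requiring
$L(S_k)=0$ gives the e-BH rule of \citet{wang2022} at level $B$. Allowing a
positive shortfall follows the e-closure principle of \citet{xu2025}. In our
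setting $B$ is unknown and is estimated from signed terms. The quadratic bound
that handles this is the one behind the inequality of \citet{scarf1958}.

\textbf{Honest inference and its limits.}
Estimating a loss by a residual sum of squares minus a variance, and the
resulting $n^{-1/4}$ scale, are classical for confidence balls \citep{li1989}.
\citet{baraud2004} allows a variance known only up to an interval. The class
$\cM$ follows the structure-agnostic formulation of \citet{bkw2023}. Hiding
variation on cells too small to be sampled twice is a device of
\citet{barber2020} and \citet{lee2021}; see also \citet{tao2026}. Topological
obstructions to pointwise testing go back to \citet{dembo1994}, and
\citet{boeken2026} and \citet{sutherland2026} give recent impossibility results
for conditional independence. To our knowledge, neither the doubly robust FDR
bound nor the minimax power formula has appeared before.

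\section{Proofs}\label{app:proofs}

\subsection{A Family of Randomized Experiments}\label{app:family}

All our examples have the following form. Let $X$ be uniform on $[0,1]$, let $Z$
be a bounded variable, and let $T$ be a fair coin independent of $(X,Z)$. Set
$Y(1)=Z/2$ and $Y(0)=-Z/2$. Then $\tau=\E[Z\mid X]$, and observing $(X,T,Y)$ is
equivalent to observing $(X,T,Z)$. We always take $\hat e=1/2$ and
$\hat\mu_1=-\hat\mu_0=\tilde\tau/2$. Substitution gives $\phi=Z$ in both arms,
so $V=\Var(Z\mid X)$.

\subsection{Proof of Proposition~\ref{prop:fail}: Failure of DCA}

(a) Independently of $X$, let $Z=4c/\alpha$ with probability $\alpha/2$ and
$Z=0$ otherwise. Take $\hat\tau=0$ and exact nuisances. Then $A=2c$, so every
candidate is unreliable. Since $\check A_i\le|Z_i|$,
\[
\max_jp_j\le\frac{1+\#\{i:Z_i\ne0\}}{n+1}\xrightarrow{p}\frac\alpha2 .
\]
With probability tending to one, BH selects everyone and $\FDP=1$.

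(b) Fix $q\in(\alpha,1)$ and $K=c/\sqrt{1-q}$. Independently of $X$, let $Z$
equal $K$, $-K$, $0$ with probabilities $q/2$, $q/2$, $1-q$. Then $\tau=0$ and
$V=qK^2$. With $G=[0,n^{-1/2}]$, put
\[
\hat\tau=\tilde\tau=2c\,\one_G,\qquad \hat V=V+\rho^{-1}(K+2c)^2\one_G .
\]
These estimates are $L^2$-consistent, and $A=2c\,\one_G$. On $G$ we have
$\check A=0$. Off $G$ we have $\check A=K\sqrt{1-\rho q}\,\one\{Z\ne0\}$, which
is at least $c$ exactly when $Z\neq0$. Thus $g$ is a positive multiple of
$\one_{G^c}$.

Candidates outside $G$ share a p-value that tends to $q>\alpha$ in probability.
There are $(1+o_p(1))\sqrt n$ candidates in $G$, each with $p_j=1/(n+1)$. With
probability tending to one, BH selects exactly these, and all of them are
unreliable. \qed

\subsection{Proofs of Theorem~\ref{thm:finite} and Corollary~\ref{cor:exact}:
Finite-sample Control}

Condition on $\cF$ throughout.

\textbf{Step 1: a deterministic bound.}
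Let $B_m=m^{-1}\sum_{j\le m}w(X_{n+j})\Delta(X_{n+j})^2$. For nonempty $S$, sum
the inequality $1/|S|\le(1/|S|-E_j/m)_++E_j/m$ over $j\in S\cap\cH_0$. By
\eqref{eq:key}, this gives $\FDP(S)\le L(S)+B_m$. Hence, whether or not $\cS$ is
empty,
\[
\FDP(\cS)\le\one\{\hat B_+\le a\}\,(a-\hat B_++B_m).
\]

\textbf{Step 2: averaging over the candidates.}
The variable $B_m$ has mean $B$ and is independent of $\hat B$. Therefore
\begin{equation}\label{eq:step2}
\E[\FDP(\cS)]\le\E(a+B-\hat B_+)_+ .
\end{equation}
The right side is at most $a+B$. This bound uses no property of $\hat e$ or
$\hat V$.

\textbf{Step 3: averaging over the calibration sample.}
Since $\E[R^2\mid X]=V+(\Delta+b)^2$, we have $B-\E W_1=\Omega$. Put
$\xi=\E W_1-\hat B$, which has mean zero. Then
\[
(a+B-\hat B_+)_+\le(a+\Omega+\xi)_+\le\Omega_++(a+\xi)_+
\le\Omega_++a+\xi+\frac{\xi^2}{4a}.
\]
The last step holds because $a+\xi+\xi^2/(4a)=(2a+\xi)^2/(4a)\ge0$. Taking
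expectations and using \eqref{eq:step2} proves the theorem.

The law of the candidates entered only through Step~2, so the same argument
proves the extension in Section~\ref{sec:shift}.

Part (a) of the corollary follows from $B\le\|w\|_\infty\|\Delta\|_2^2$. In part
(b), $b=0$, so $\Omega\le\|w\|_2\varepsilon_V$ by the Cauchy--Schwarz
inequality. Also $|R^2-\hat V|\le1$, so $\Var W_1\le\|w\|_2^2$. \qed

\subsection{Proof of Theorem~\ref{thm:asym}: Asymptotic Control}

The remainder in Theorem~\ref{thm:finite} does not depend on $m$, and
$\FDP\le1$. By bounded convergence it suffices to show that the remainder is
$o_p(1)$. Under (a), $B\le\lambda_n\|\Delta\|_2^2=o_p(1)$.

Under (b), let $r=|\hat\mu_0-\mu_0|+|\hat\mu_1-\mu_1|$. Overlap gives
$\|\mu_t\|_4^4\le\E Y^4/\eta$, so $\|r\|_4=O_p(1)$. We have $|\Delta|\le r$, and
$|b|\le|\hat e-e|\,r/\eta$ by \eqref{eq:bias}. Thus
\[
\Omega_+\le\lambda_n\big\{\|(\hat V-V)_+\|_1
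+3\eta^{-2}\|\hat e-e\|_2\|r\|_4^2\big\}=o_p(1).
\]
Finally, $|R|\le|Y-\hat\mu_T(X)|/\eta$, so
$\Var(W_1\mid\cF)/n=O_p(\lambda_n^2/n)=o_p(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:power}: Full Power}

The FDR claim is Theorem~\ref{thm:asym}(a). With $r$ as above,
$|\Delta+b|\le2r/\eta$. Hence
\[
|\E[W_1\mid\cF]|\le\lambda_n\{4\eta^{-2}\|r\|_2^2+\|\hat V-V\|_1\}=o_p(1).
\]
Together with the variance bound above, this gives $\hat B=o_p(1)$.

Write $d_j=d(X_{n+j})$, $d_j^0=(c-A(X_{n+j}))_+$ and $K=|\cH_1|$. Then
$K/m\to\pi_1$ in probability. Since $|d_j-d_j^0|\le|\Delta(X_{n+j})|$ and
$\|\Delta\|_2=o_p(1)$,
\begin{equation}\label{eq:dclose}
\frac1m\sum_{j\le m}|d_j-d_j^0|=o_p(1).
\end{equation}

\textbf{Step 1: at least $K$ candidates are selected.}
Choose a finite $\lambda'<\lambda$ with $\Psi(\lambda')<\alpha$. For large $n$,
on the event $K\ge1$,
\[
L(S_K)\le L(\cH_1)\le\frac1K\sum_{j\in\cH_1}
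\Big(1-\lambda'\frac Kmd_j^2\Big)_+\xrightarrow{p}\Psi(\lambda').
\]
The limit follows from \eqref{eq:dclose}, the bounds $d_j,d_j^0\le c$, and the
law of large numbers. So $\cS\supseteq S_K$ with probability tending to one.

\textbf{Step 2: $S_K$ contains almost all of $\cH_1$.}
The weight is constant, so $\sum_{S_K}d_j\ge\sum_{\cH_1}d_j$. Since $d_j^0=0$
outside $\cH_1$,
\[
\sum_{j\in\cH_1\setminus S_K}d_j^0
=\sum_{j\in\cH_1}d_j^0-\sum_{j\in S_K}d_j^0
\le2\sum_{j\le m}|d_j-d_j^0|=o_p(m).
\]
For each $u>0$, it follows that
$|\cH_1\setminus S_K|/m\le\PP(0<c-A<u)+o_p(1)$. Letting $u\downarrow0$ gives
$|\cH_1\setminus S_K|=o_p(m)$. Bounded convergence completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:baire}: The Need for a Rate}

By rescaling, assume $c<1$. In Appendix~\ref{app:family}, take $Z\in\{-1,1\}$
and $\hat\tau=0$. The laws are indexed by
$\mathcal K=\{\tau\in L^2[0,1]:|\tau|\le1\}$, which is compact and metrizable in
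the weak topology. Let $\mathcal P$ consist of those with $\PP(|\tau|=c)=0$.
Nearest-neighbor regression with $k\to\infty$ neighbors, a vanishing fraction of
the sample, is $L^2$-consistent for every $\tau\in\mathcal K$
\citep{stone1977}. It therefore gives consistent estimates of
$\mu_t=\pm\tau/2$ and $V=1-\tau^2$.

Consider the rule that uses $N$ labeled observations in total, training
included, and $m_N$ candidates. Let $f_N(\tau)=\PP_\tau(\cS\ne\emptyset)$.
Integrating out the treatments, the candidates and any randomization gives
\[
f_N(\tau)=\sum_{z\in\{\pm1\}^N}\int_{[0,1]^N}h_N(x,z)
\prod_{i=1}^N\frac{1+z_i\tau(x_i)}2\,dx ,
\]
where $0\le h_N\le1$ does not depend on $\tau$. If $\tau_k\to\tau$ weakly, the
products are uniformly bounded and converge when integrated against any product
function. They thus converge weakly in $L^2([0,1]^N)$, so $f_N$ is continuous on
$\mathcal K$.

Let $\mathcal K_0=\{\tau:|\tau|=1\text{ a.e.}\}$. This set is dense, because a
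$\pm1$-valued function can match the integrals of any $\tau\in\mathcal K$ over
all dyadic intervals of a given length. It equals
$\bigcap_k\{\|\tau\|_2>1-1/k\}$, so it is a $G_\delta$ set by weak lower
semicontinuity of the norm. The set
$\mathcal K_1=\{\tau\in\mathcal P:\PP(|\tau|<c)>0\}$ is also dense, as one sees
by setting elements of $\mathcal K_0$ to zero on $[0,1/k]$.

Suppose that $\limsup\Pow>\beta$ at every point of $\mathcal K_1$. Since
$\Pow\le f_N$, each open set $\bigcup_{N\ge M}\{f_N>\beta\}$ contains
$\mathcal K_1$ and is dense. By Baire's theorem, some $\tau\in\mathcal K_0$ lies
in all of them. At this $\tau$ we have $A=1>c$, so $\tau\in\mathcal P$ and
$\FDR=f_N(\tau)$. Then $\limsup\FDR\ge\beta>\alpha$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}: No Rule Exceeds
\texorpdfstring{$\beta^*$}{beta*}}

Take any rules with $\sup_\cM\FDR\le\alpha$. Fix $z\in(0,\theta_\tau)$ with
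$z\ne\theta_V$. Omitting $z=\theta_V$ does not change the infimum, since the
objective is left-continuous there. Put
\[
h=z\delta^2,\qquad u=\min\{h,\,2\varepsilon_V/\sqrt\pi\},\qquad
q=\frac z{1+z},\qquad G=[0,\pi].
\]
Let $F(\mu,v)$ be the law on $\{-1,0,1\}$ with mean $\mu$ and variance $v$. It
puts mass $(v+\mu^2\pm\mu)/2$ on $\pm1$, and it exists for $(\mu,v)$ near
$(0,1/2)$. Take $n$ large enough that $\delta<c$, that
$\pi h<\varepsilon_\tau^2$, and that all laws below exist.

\textbf{Step 1: an instance in $\cQ$.}
In Appendix~\ref{app:family}, take
\[
\tilde\tau=0,\qquad\hat\tau=-(c-\delta)\one_G+2c\,\one_{G^c},\qquad
\hat V=\tfrac12-\tfrac u2\one_G .
\]
Under $P_0$, let $Z\sim F(0,1/2)$ independently of $X$. Then $\Delta=0$ and
$\|\hat V-V\|_2=u\sqrt\pi/2\le\varepsilon_V$. Also $A=c-\delta$ on $G$ and
$A=2c$ elsewhere. So this instance lies in $\cQ$.

\textbf{Step 2: hidden unreliable units.}
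Keep the fitted functions, and cut $G$ into $J$ equal cells. Draw
$\omega_1,\dots,\omega_J$ independently, equal to $\delta$ with probability $q$
and to $-z\delta$ otherwise. Then $\E\omega_k=0$ and $\E\omega_k^2=h$. Let
$Z\sim F(\omega_k,1/2-u)$ on cell $k$, and $Z\sim F(0,1/2)$ off $G$.

Again $\|\hat V-V\|_2\le\varepsilon_V$. As $J\to\infty$ with $n$ fixed,
$\|\Delta\|_2^2\to\pi h<\varepsilon_\tau^2$ in probability. So the random
instance lies in $\cM$ with probability tending to one, and its average FDR is
at most $\alpha+o(1)$.

Let $\bar P$ be the law with $Z\sim F(0,1/2+h-u)$ on $G$ and $Z\sim F(0,1/2)$
off $G$. This is the average law of one observation, because a law on
$\{-1,0,1\}$ is determined by its first two moments.

Let $\mathcal E$ be the event that no two of the $n+m$ covariates share a cell.
Its probability tends to one as $J\to\infty$. Given covariates in $\mathcal E$,
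the data have the same law as under $\bar P$, and the values $\omega_k$ at the
candidates are independent of the data. A candidate is unreliable if it lies
outside $G$ or its cell has $\omega_k=\delta$. So on $\mathcal E$, given the
data, each selected candidate is unreliable with probability at least $q$. The
average FDR is thus at least $q\,\bar P(\{\cS\ne\emptyset\}\cap\mathcal E)$.
Letting $J\to\infty$ yields
\begin{equation}\label{eq:size}
\bar P(\cS\ne\emptyset)\le\alpha_z .
\end{equation}

\textbf{Step 3: comparing $\bar P$ with $P_0$.}
By \eqref{eq:limits}, $2\sqrt{n\pi}(h-u)\to s:=\nu(z-\theta_V)_+$. There is
nothing to prove if $s=\infty$, so let $s<\infty$. The log-likelihood ratio of
the data under $\bar P$ against $P_0$ is
\[
\sum_{i\le n:\,X_i\in G}\log\{1+2(h-u)(2Z_i^2-1)\}.
\]
Under $P_0$ the variables $2Z_i^2-1$ are independent fair signs. Since
$h-u\to0$ and $n\pi\to\infty$, a second-order expansion shows that the sum
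converges in law to $N(-s^2/2,s^2)$.

Given such a limit, events of $\bar P$-probability at most $\alpha_z$ have
$P_0$-probability at most $\Phi(\Phi^{-1}(\alpha_z)+s)+o(1)$. This is the
Neyman--Pearson lemma combined with Le Cam's third lemma
\citep[Chapters~6 and~15]{vdv1998}. Apply it to \eqref{eq:size}, and note that
the power at $P_0$ is at most $P_0(\cS\neq\emptyset)$. Taking the infimum over
$z$ gives $\limsup\beta_n^*\le\beta^*$.

\subsection{Proof of Theorem~\ref{thm:minimax}: A Rule Attaining
\texorpdfstring{$\beta^*$}{beta*}}\label{app:attain}

One rule must respect the constraint $\alpha_z$ for all $z$ at once. The next
lemma makes this possible. Write
$\psi(z)=\Phi^{-1}(\alpha_z)\in(-\infty,\infty]$.

\begin{lemma}\label{lem:line}
For each real $t<\Phi^{-1}(\beta^*)$ there is a finite $\kappa\in[0,\nu]$, with
$\kappa=0$ if $\theta_V=\infty$, such that
\[
t-\kappa(z-\theta_V)\le\psi(z)\qquad\text{for all finite }z\in[0,\theta_\tau].
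\]
\end{lemma}

\begin{proof}
The function $\psi$ is nonincreasing and continuous as a map into
$(-\infty,\infty]$. We first show that it is convex. Where it is finite, it is
the inverse of $y\mapsto\alpha/(\Phi(y)-\alpha)$ on $y>\Phi^{-1}(\alpha)$. There
we have $\Phi'(y)+y(\Phi(y)-\alpha)\ge0$: this is clear for $y\ge0$, and follows
from $\Phi'(y)+y\Phi(y)\ge0$ for $y<0$. This inequality says that $\Phi-\alpha$
is log-concave, so its reciprocal is convex. The inverse of a decreasing convex
function is convex, which proves the claim.

If $\theta_V=\infty$, or if $\psi$ takes no finite value on $(0,\theta_\tau)$,
then $\kappa=0$ works. Assume that neither holds.

If $\nu=\infty$, then $t<\psi(\theta_\tau\wedge\theta_V)$. By continuity,
$t<\psi(\theta_\tau\wedge(\theta_V+\epsilon))$ for some $\epsilon>0$. Replace
$\nu$ by a finite value with $\Phi^{-1}(\alpha)+\nu\epsilon>t$. In all cases we
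now have a finite $\nu$ with
\[
t-\nu(z-\theta_V)_+\le\psi(z)\qquad(0<z<\theta_\tau).
\]
The left side is finite and concave on $\mathbb R$. Separating its open
hypograph from the epigraph of $\psi$ over $(0,\theta_\tau)$ gives an affine
function that lies above the left side on $\mathbb R$ and below $\psi$ on
$(0,\theta_\tau)$. Its slope is some $-\kappa\in[-\nu,0]$, and its value at
$\theta_V$ is at least $t$. The endpoints follow by continuity.
\end{proof}

\textbf{Step 1: the rule.}
Fix $t$ and $\kappa$ as in the lemma. Put
\begin{equation}\label{eq:G}
\gamma=\max\{\zeta,(n\pi\delta^2)^{-1}\}^{1/4}\to0,\qquad
G=\{x:d(x)\ge(1-\gamma)\delta\},\qquad N=\lceil(1-\gamma)n\pi\rceil .
\end{equation}
Let $s(x)$ be the sign of $\tilde\tau(x)-\hat\tau(x)$, with $s=1$ at ties. Let
$D=R^2-\hat V(X)$, and let $\xi$ be an independent standard normal variable. The
rule selects all candidates in $G$ if three checks pass, and nobody otherwise.
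\begin{enumerate}
\item[(C1)] At least $N$ calibration units lie in $G$.
\item[(C2)] Over the first $N$ such units, the mean of $s(X)R/\delta$ is at most
$\gamma$.
\item[(C3)] With $\bar D$ and $\hat\sigma^2$ the sample mean and variance of $D$
over those units,
\[
U:=\kappa\Big(\frac{\bar D}{\delta^2}-\frac{\theta_V}2\Big)
+\Big(1-\frac{\kappa^2\hat\sigma^2}{N\delta^4}\Big)_+^{1/2}\xi\ \le\ t .
\]
\end{enumerate}
If $\kappa=0$, then $U=\xi$. Given (C1), the $N$ units are i.i.d.\ from
$P(\cdot\mid X\in G)$. Statements about (C2) and (C3) below are conditional on
(C1).

\textbf{Step 2: behavior of the checks.}
Take any sequence of instances in $\cM$ with $\liminf P_X(G)/\pi\ge1$. Define
\[
z_n=\E[\Delta^2\mid G]/\delta^2,\qquad
\ell_n=\E[s\Delta\mid G]/\delta,\qquad y_n=\E[D\mid G]/\delta^2 .
\]
Then $\limsup z_n\le\theta_\tau$. Since $\hat e=e$, we have
$\E[R\mid X]=\Delta$, and in particular $|\Delta|\le1$. The statistic in (C2)
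has mean $\ell_n$ and variance at most $1/(N\delta^2)=O(\gamma^4)$.

Suppose $\kappa>0$, so that $\theta_V<\infty$ and $\nu>0$. Since
$\E[D\mid X]=\Delta^2+V-\hat V$,
\begin{equation}\label{eq:mean}
|y_n-z_n|\le\frac{\varepsilon_V}{\sqrt{P_X(G)}\,\delta^2}
\le\frac{\theta_V}2+o(1).
\end{equation}
Let $U^0=U-\kappa(y_n-\theta_V/2)$. As $|D|\le1$ and $4N\delta^4\to\nu^2>0$, we
have $U^0=O_p(1)$. We claim that
\begin{equation}\label{eq:clt}
U^0\Rightarrow N(0,1)\qquad\text{if $z_n$ is bounded.}
\end{equation}
Indeed, $R^2\in[0,1]$ has conditional variance at most $1/4$, so
\[
\Var(D\mid G)\le\tfrac14+2z_n\delta^2+2\varepsilon_V^2/P_X(G)=\tfrac14+o(1).
\]
Hence $v_n=\kappa^2\Var(D\mid G)/(N\delta^4)$ has
$\limsup v_n\le\kappa^2/\nu^2\le1$. Pass to a subsequence with $v_n\to v$. The
variable $\kappa(\bar D/\delta^2-y_n)$ is a sum of independent centered terms
bounded by $2\kappa/(N\delta^2)\to0$. By Lindeberg's theorem it converges in law
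to $N(0,v)$. Also $\hat\sigma^2-\Var(D\mid G)\to0$ in probability, so the
coefficient of $\xi$ tends to $\sqrt{1-v}$. This proves \eqref{eq:clt}.

\textbf{Step 3: validity.}
The checks are independent of the candidates, so
\[
\FDR\le\PP(\text{all checks pass})\,q_n,\qquad q_n=\PP(A\ge c\mid G).
\]
To prove $\limsup\sup_\cM\FDR\le\alpha$, it suffices to treat sequences of
instances along which $P_X(G)/\pi$, $\ell_n$ and $z_n$ have limits in the
extended real line. If $\lim P_X(G)/\pi<1$, then (C1) fails with probability
tending to one. Otherwise Step~2 applies. If $\lim\ell_n>0$, then (C2) fails with
probability tending to one. So assume $\lim\ell_n\le0$, and let
$z=\lim z_n\le\theta_\tau$.

First let $z=\infty$, so that $\theta_\tau=\infty$. If $\kappa>0$, then
$U\to\infty$ in probability by \eqref{eq:mean}, and the FDR tends to zero. If
$\kappa=0$, Lemma~\ref{lem:line} gives $\Phi(t)\le\alpha$, and (C3) passes with
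probability $\Phi(t)$.

Now let $z<\infty$. On $G$ we have $s(\tau-\hat\tau)=c-d+s\Delta$. So $A\ge c$
forces $s\Delta\ge(1-\gamma)\delta$ or $s\Delta\le-c$. Since
$c/\delta\to\infty$, for large $n$ either case gives
$|s\Delta/\delta+z|\ge1-\gamma+z$. By Markov's inequality, as in Cantelli's
bound,
\[
q_n\le\frac{z_n+2z\ell_n+z^2}{(1-\gamma+z)^2}\le\frac z{1+z}+o(1).
\]
By \eqref{eq:mean}, \eqref{eq:clt} and Lemma~\ref{lem:line},
\[
\PP(U\le t)\le\Phi\big(t-\kappa(z-\theta_V)\big)+o(1)\le\alpha_z+o(1).
\]
This also holds when $\kappa=0$. Since $\alpha_z\,z/(1+z)\le\alpha$, we conclude
that $\limsup\sup_\cM\FDR\le\alpha$.

Finally, keep the output with probability $\min\{1,\alpha/\sup_\cM\FDR\}$ and
otherwise select nobody. This probability tends to one, and the modified rule
has $\sup_\cM\FDR\le\alpha$ exactly.

\textbf{Step 4: power.}
Take any sequence of instances in $\cQ$. Almost every reliable unit has
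$d\ge\delta-|\Delta|$, and
$\PP(|\Delta|>\gamma\delta)\le\zeta\pi/\gamma^2\le\gamma^2\pi$. Hence
\begin{equation}\label{eq:cover}
\PP(X\in G\mid A<c)\ge1-\gamma^2,\qquad P_X(G)\ge(1-\gamma^2)\pi .
\end{equation}
Since $\gamma^2n\pi\to\infty$, Chebyshev's inequality shows that (C1) passes
with probability tending to one. So does (C2), because $z_n=O(\gamma^4)$ and
$|\ell_n|\le\sqrt{z_n}=O(\gamma^2)$. By \eqref{eq:mean} and \eqref{eq:clt}, or
directly if $\kappa=0$, (C3) passes with probability at least $\Phi(t)-o(1)$.

Before the final modification, the power equals
\[
\PP(\text{all checks pass})\ \PP(X\in G\mid A<c)\ \PP(\cH_1\ne\emptyset).
\]
The last two factors tend to one, by \eqref{eq:cover} and $m\pi\to\infty$. Thus
$\liminf\beta_n^*\ge\Phi(t)$. Letting $t\uparrow\Phi^{-1}(\beta^*)$ completes
the proof of Theorem~\ref{thm:minimax}. \qed

\subsection{Proof of Proposition~\ref{prop:near}: Near-optimality of PDS}
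\label{app:near}

Let $G$ be as in \eqref{eq:G}, and let $M$ be the number of candidates in $G$.
Along any sequence in $\cQ$, \eqref{eq:cover} holds and
$M=(1+o_p(1))mP_X(G)$. With either weight below, the candidates in $G$ form
$S_M$. For the power claim it therefore suffices to show that $L(S_M)=0$ and
$\hat B_+\le a$ with probability tending to one.

\textbf{Case $\theta_\tau<\alpha$.}
Choose $K>1$ with $K\theta_\tau<\alpha$. Take $w\equiv K/(\pi\delta^2)$ and
$a=\alpha-K\varepsilon_\tau^2/(\pi\delta^2)$, which is positive for large $n$.
Use the constant $1$ in place of $\hat V$, so that $\hat B_+=0$.
Corollary~\ref{cor:exact}(a) gives validity. On $\cQ$, with probability tending
to one, every $j\in S_M$ has $E_j\ge K(1-\gamma)^2/\pi\ge m/M$. Then $L(S_M)=0$.

\textbf{Case $\nu=\infty$ and $\theta_V<\alpha$.}
Choose $K>1$ with $K\theta_V<\alpha$. Move $n'=\lfloor n/2\rfloor$ calibration
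units to the training sample, and let $N'$ be the number of them in $G$. Take
\[
a=\frac\alpha2,\qquad \hat p=\max\Big\{\pi,\frac{1+N'}{1+n'}\Big\},\qquad
w=\frac{K\one_G}{\hat p\,\delta^2}.
\]
The binomial bound $\E[(1+n')P_X(G)/(1+N')]\le1$ gives
$\E\|w\|_2^2\le K^2/(\pi\delta^4)$. Apply Theorem~\ref{thm:finite} with the
estimates used for Corollary~\ref{cor:exact}(b), and average over $N'$:
\[
\sup_\cM\FDR\le\frac\alpha2+\frac{K\varepsilon_V}{\sqrt\pi\,\delta^2}
+\frac{K^2}{\alpha n\pi\delta^4}\ \longrightarrow\
\frac{\alpha+K\theta_V}2<\alpha .
\]
On $\cQ$ we have $\hat p/P_X(G)\to1$ in probability, so $L(S_M)=0$ with
probability tending to one, as before. Moreover,
\[
\hat B\le\|w\|_\infty\|\Delta\|_2^2+\|w\|_2\varepsilon_V
+O_p\big(\|w\|_2/\sqrt n\big)\le K\theta_V/2+o_p(1).
\]
Since $K\theta_V/2<a$, the proof is complete. \qed

\end{document}
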